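\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath}
\newtheorem{theor}{Theorem}[section]
\newtheorem{lem}[theor]{Lemma}
\newtheorem{prop}[theor]{Proposition}
\newtheorem{cor}[theor]{Corollary}
\newtheorem{fact}[theor]{Fact}
\theoremstyle{definition}
\newtheorem{defin}[theor]{Definition}
\newtheorem{exam}[theor]{Example}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\Sym}{\mathrm{Sym}}

\title[Conditional convergence laws]{Conditional convergence laws for random colourings, and trees of bounded height}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We colour the elements of finite structures $\cB_n$ at random, using a Bayesian network with first-order case distinctions. Its probabilities are \emph{tame}, that is, functions of $|B_n|$ definable in the real exponential field. The sequence obeys the \emph{conditional convergence law} if $\PP_n(\varphi\mid\psi)$ converges for all such networks and all first-order $\varphi$ and $\psi$, however small the positive probability of the evidence $\psi$ is.

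We determine which regular sequences obey this law, where ``regular'' roughly means that the limit theory is $\omega$-categorical and that definable sets have tame sizes. They are exactly the sequences defined on the leaves of homogeneous trees of bounded height with tame branching numbers. On such trees, if every branching number is constant or superlogarithmic, averages over sets defined by the tree can be asymptotically eliminated under any first-order evidence. For complete $n$-ary trees and rational probabilities we determine the set of all limits. Computing them is equivalent to deciding equality between certain exponential constants, and is therefore possible if Schanuel's conjecture holds.
\end{abstract}

\maketitle

\section{Introduction}

A logical convergence law says that the probability of a query stabilizes as the domain grows, so that one number serves for all large domains. Koponen and Tousinejad \cite{KT} proved such a law in the presence of background knowledge. Their background is a tree of bounded height, which models a hierarchy, and a Bayesian network adds random relations to it.

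Bayesian networks are mostly used after something has been observed. One then wants $\PP_n(\varphi\mid\psi)$, where $\psi$ is the evidence. If $\PP_n(\psi)\to0$, an ordinary convergence law only yields the expression $0/0$, and this happens for very simple evidence. Consider $n$ communities with $n$ members each, where each member is a leader with probability $1/2$, independently. The evidence ``no community has two leaders'' has probability $(n+1)^n2^{-n^2}$. Given this evidence, the probability that every community has a leader is $(n/(n+1))^n$, which tends to $1/e$.

Two questions arise. Do such limits always exist on trees of bounded height? And are these trees merely a convenient choice of background, or is there something special about them? We answer both questions for unary random relations, called \emph{colours}, generated by networks with first-order case distinctions and tame probabilities. The results are as follows.
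\begin{itemize}
\item[(A)] On homogeneous trees of bounded height with tame branching numbers, $\PP_n(\varphi\mid\psi)$ converges for all first-order $\varphi$ and $\psi$ such that $\PP_n(\psi)$ is eventually positive. If each branching number is constant or superlogarithmic, this extends to queries that combine maxima, minima and averages over sets defined by the tree (Theorem~\ref{thm trees}).
\item[(B)] Among regular sequences of base structures, the conditional convergence law holds \emph{only} for those defined on the leaves of such trees (Theorem~\ref{thm main}). Regular sequences include everything obtained from an $n$-element set by a fixed first-order interpretation, vector spaces over a fixed finite field, and Paley graphs. Moreover, an $\omega$-categorical theory is the limit of some sequence obeying the law if and only if it is monadically stable (Corollary~\ref{cor theories}).
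\item[(C)] For complete $n$-ary trees and rational probabilities, the finite nonzero limiting odds are exactly the numbers generated from $1$ by addition, multiplication, division and the tails of the exponential series. Approximating the limits is Turing equivalent to deciding equality between such numbers (Theorem~\ref{thm limits}).
\end{itemize}
The counterexamples behind (B) use one colour of probability $1/|B_n|$ and one whose probability is a generic real number. Statement (A) does not contain the theorem of \cite{KT}, which allows relations of any arity, averages inside the network and less regular trees. Example~\ref{ex sharp} shows that each of these three features can destroy convergence once arbitrary evidence is allowed.

\medskip
\noindent{\bf Related work.}
For the uniform distribution without background structure, Liogon'kii \cite{Lio} showed that conditional limits exist when all relations are unary and can fail to exist otherwise. Grove, Halpern and Koller \cite{GHK1,GHK2} developed both sides of this picture. Convergence laws for random expansions of nontrivial structures appear in \cite{Lyn,DGH,Kop,KT}, and recent laws for logics with averages in \cite{ABL,BZ}. These works do not condition the distribution on arbitrary sentences of vanishing probability. We know of no earlier characterization of the backgrounds that permit this.

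Several of our tools come from elsewhere. The trees in (B) are extracted with the structure theory of monadic stability, due to Baldwin and Shelah \cite{BS}, Lachlan \cite{Lac} and Bodor \cite{Bod}. Our leaf structures are a relational form of the tree-models that define shrub-depth \cite{GHNOO}. Counting logical types by generating functions goes back to Compton \cite{Com}. Obtaining nonconvergence by coding arithmetic is a standard method \cite{KS,GHK2}, and our category argument resembles those used in hypothesis testing \cite{DP}. The expansions behind (C) are modelled on those of van den Dries and Levitz \cite{DL} for Skolem's exponential functions. The link between comparing such functions and comparing exponential constants is due to Richardson \cite{Ric} and Gurevi\v{c} \cite{Gur}.

\medskip
\noindent{\bf Organization.}
Sections~\ref{sec prelim}--\ref{sec trees} contain definitions and quoted results. Section~\ref{sec conv} proves convergence on trees and Section~\ref{sec limits} analyses the limits. Section~\ref{sec grids} shows that a definable grid destroys convergence, and Section~\ref{sec nogrids} finds a tree in every sequence that has an $\omega$-categorical limit theory and no grids. The main results are assembled in Section~\ref{sec main}.

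\section{Preliminaries}\label{sec prelim}

Signatures are finite and relational. We write $(n)_j=n(n-1)\cdots(n-j+1)$ and, for $q\geq0$,
\[
e_q(y)=\sum_{j\geq q}y^j/j!.
\]
A \emph{base sequence} is a sequence $\bB=(\cB_n:n\geq1)$ of finite $\tau$-structures with $|B_n|\to\infty$. It \emph{has a limit theory} if the truth value of every $\tau$-sentence in $\cB_n$ is eventually constant. The limit theory then consists of the eventually true sentences.

A real function is \emph{exp-definable} if it is definable with parameters in $(\mathbb R,+,\cdot,<,\exp)$. By Wilkie's theorem \cite{Wil} this structure is o-minimal. Hence every exp-definable $g:\mathbb R\to\mathbb R$ is eventually constant or eventually strictly monotone.

\begin{defin}
A sequence of reals $(r_n)$ is \emph{tame} (with respect to $\bB$) if there is an exp-definable $g$ such that $r_n=g(|B_n|)$ for all large $n$.
\end{defin}

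An exp-definable function of finitely many tame sequences is tame. A tame sequence has a limit in $[-\infty,\infty]$ and its sign is eventually constant. If a tame sequence $(r_n)$ tends to infinity, then $g$ is eventually invertible, so using $r_n$ in place of $|B_n|$ gives the same notion of tameness. In particular, if $|B_n|$ is a polynomial in $n$, then the tame sequences are those eventually given by exp-definable functions of $n$.

\begin{defin}\label{def regular}
A base sequence is \emph{regular} if its members have expansions $\cB_n^+$ by a fixed finite set of unary relations such that:
\begin{enumerate}
\item $(\cB_n^+)$ has an $\omega$-categorical limit theory $\Theta^+$, and
\item for every formula $\chi(x,y)$ and every formula $\xi(x)$ that isolates a complete type of $\Theta^+$, there is a tame $(r_n)$ such that, for all large $n$ and all $a$ satisfying $\xi$ in $\cB_n^+$, exactly $r_n$ elements $b$ satisfy $\chi(a,b)$.
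\end{enumerate}
\end{defin}

\begin{exam}\label{ex regular}
A base sequence obtained from the set $\{1,\ldots,n\}$ by a fixed first-order interpretation is regular: name the orbits of $\Sym(n)$, and note that the numbers in (2) are then polynomials in $n$. This covers the complete $n$-ary trees of a fixed height, and the $n\times n$ arrays with the relations ``same row'' and ``same column''. The $n$-dimensional vector spaces over a fixed finite field and the Paley graphs are regular by quantifier elimination in their limit theories.
\end{exam}

A theory is \emph{monadically stable} if all its expansions by unary predicates are stable. We use the following results.

\begin{fact}\label{fact stability}
Let $\Theta$ be a countable complete theory.
\begin{enumerate}
\item {\rm\cite[Theorem~II.4.7]{She}} If $\Theta$ is unstable, then it has the independence property or the strict order property.
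\item {\rm\cite{Sim}} If $\Theta$ has the independence property, then so does some formula $\theta(x,y)$ with parameters in which $x$ and $y$ are single variables.
\item {\rm\cite[Lemma~4.2.6]{BS}, as stated in \cite[Theorem~2.1]{Bra}.} If $\Theta$ is stable but not monadically stable, then some model has infinite subsets $X,Y,V$ and a formula with parameters whose restriction to $X\times Y\times V$ is the graph of a bijection $X\times Y\to V$.
\end{enumerate}
\end{fact}

\begin{fact}[\cite{Bod}, building on \cite{Lac}]\label{fact bodor}
Let $\cM$ be countable, $\omega$-categorical and monadically stable.
\begin{enumerate}
\item $\mathrm{Aut}(\cM)$ belongs to the least class of permutation groups that contains those with finite domain and is closed under isomorphisms, finite direct products (acting on disjoint unions), the operation $H\mapsto H\wr\Sym(\omega)$, and supergroups of finite index.
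\item $\cM$ is interdefinable with a homogeneous structure in a finite relational signature whose finite substructures are characterized by finitely many forbidden substructures.
\end{enumerate}
\end{fact}

\section{Networks, evidence and queries}\label{sec networks}

Let $\bB$ be a base sequence and let $\sigma=\tau\cup\{R_1,\ldots,R_m\}$, where the \emph{colours} $R_i$ are new unary symbols.

\begin{defin}
A \emph{unary network} specifies, for each $i$, finitely many first-order formulas $\chi_{i,j}(x)$ over $\tau\cup\{R_1,\ldots,R_{i-1}\}$ that partition every structure, and tame sequences $p_{i,j}(n)\in[0,1]$. It induces a distribution $\PP_n$ on the expansions of $\cB_n$ to $\sigma$: for $i=1,\ldots,m$ in turn, each element that satisfies $\chi_{i,j}$ independently receives the colour $R_i$ with probability $p_{i,j}(n)$. The network is \emph{rational} if all $p_{i,j}$ are rational constants.
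\end{defin}

This includes the $PLA^*$-networks of \cite{KT} whose random relations are unary and whose only aggregation functions are maximum and minimum. Indeed, their formulas take finitely many values, each on a first-order definable set.

\begin{defin}
A first-order $\sigma$-sentence $\psi$ is called \emph{evidence} if $\PP_n(\psi)>0$ for all large $n$. We then put $\PP_n^\psi=\PP_n(\,\cdot\mid\psi)$. The sequence $\bB$ obeys the \emph{conditional convergence law} if $\lim_n\PP_n(\varphi\mid\psi)$ exists for every unary network, all evidence $\psi$ and every first-order $\sigma$-sentence $\varphi$.
\end{defin}

We also consider queries from the following fragment of $PLA^*$.

\begin{defin}
\emph{Mean formulas} take values in $[0,1]$. They are built from constants and atomic $\sigma$-formulas by continuous connectives, maxima and minima over the domain, and the construction $\mathrm{am}(\varphi(\bar x,\bar y):\bar y:\chi(\bar x,\bar y))$, where $\chi$ is a first-order $\tau$-formula. The value of the latter at $\bar a$ is the average of $\varphi(\bar a,\bar b)$ over all $\bar b$ satisfying $\chi(\bar a,\bar b)$, or $0$ if there is no such $\bar b$.

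A formula is \emph{basic} if it takes finitely many values, each on a set defined by a first-order $\sigma$-formula. Two formulas are \emph{asymptotically equivalent given $\psi$} if, for every $\varepsilon>0$, with $\PP_n^\psi$-probability tending to 1 their values differ by at most $\varepsilon$ at all tuples.
\end{defin}

\section{Trees, shapes and types}\label{sec trees}

\begin{defin}
A \emph{template} is a finite rooted tree $S$, whose vertices are called \emph{sorts}. An \emph{$S$-tree} is a rooted tree, possibly infinite, with a map to $S$ that sends the root to the root and sends the children of each vertex of sort $s$ onto the children of $s$. Its signature has the parent relation and a predicate for each sort.

Given \emph{branching numbers} $d_s\in\{1,2,\ldots,\omega\}$ for the nonroot sorts, the \emph{homogeneous} tree $\cT(d)$ is the $S$-tree in which every vertex whose sort is the parent of $s$ has exactly $d_s$ children of sort $s$.
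\end{defin}

If $S$ is a path starting at the root and all $d_s$ equal $n$, we get a complete $n$-ary tree. As in \cite{KT}, the \emph{closure} $\cl(\bar a)$ consists of the root, the entries of $\bar a$ and their ancestors. The \emph{shape} of $\bar a$ is the isomorphism type of the sorted tree $\cl(\bar a)$ with $\bar a$ marked. Tuples of a given length have finitely many shapes, and in $\cT(d)$ tuples of the same shape are conjugate under an automorphism.

\begin{defin}
A \emph{scheme} assigns to each $r$-ary $R\in\tau$ a set of shapes of $r$-tuples of leaves. The \emph{leaf structure} of an $S$-tree is the $\tau$-structure on its leaves in which $R$ holds for the tuples with these shapes.
\end{defin}

Fix $q\geq1$ and finitely many colours. We define the \emph{$q$-type} of a vertex of a coloured $S$-tree by recursion from the leaves. The $q$-type $t$ of $v$ consists of the sort of $v$, its colours, and the numbers
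\[
t(t')=\min\big(q,\ \text{the number of children of $v$ with $q$-type }t'\big).
\]
There are finitely many $q$-types. The \emph{$q$-shape} of a tuple is its shape with every vertex of the closure labelled by its $q$-type. The $q$-shape of a single vertex $v$ is called its \emph{branch}; it is the sequence of $q$-types from the root to $v$. Every $q$-shape is first-order definable. The converse is standard.

\begin{lem}\label{lem EF}
Let $\varphi(x_1,\ldots,x_k)$ be first-order with quantifier rank $r$, and let $q\geq k+r$. In coloured $S$-trees the truth value of $\varphi(\bar a)$ depends only on the $q$-shape of $\bar a$.
\end{lem}

\begin{proof}
By the Ehrenfeucht--Fra\"iss\'e method, it suffices to extend a type-preserving isomorphism $\cl(\bar a)\to\cl(\bar a')$, where $|\bar a|<q$, to a given vertex $b\notin\cl(\bar a)$. Let $v$ be the last ancestor of $b$ in $\cl(\bar a)$, and let $t$ be the type of the next vertex towards $b$. The closure contains some number $i<q$ of children of $v$ of type $t$, and $v$ has at least $i+1$ such children. So the image of $v$ has a child of type $t$ outside $\cl(\bar a')$. From there we copy the rest of the path to $b$, type by type.
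\end{proof}

\section{Convergence and balance on homogeneous trees}\label{sec conv}

\emph{In this section the base sequence is $\cT_n=\cT(d(n))$, with a fixed template and tame branching numbers, and a unary network is fixed.} We always take $q$ large enough for Lemma~\ref{lem EF} to apply to the formulas of the network and to the other formulas under discussion.

\begin{prop}\label{prop tame}
For every first-order sentence $\psi$, the sequence $\PP_n(\psi)$ is tame.
\end{prop}

\begin{proof}
The probability of a colouring is a product with one factor $p_{i,j}(n)$ or $1-p_{i,j}(n)$ for each vertex and each colour. By Lemma~\ref{lem EF}, the factors at a vertex are determined by its branch $\beta$. Their product $w_\beta$ is tame. Put $w_\beta=0$ for sequences of types that are not branches.

Let $\beta$ end with a type $t$, and let $v$ be a vertex with the sort of $t$. Define
\[
Z_\beta=\sum\prod_u w_{\beta(u)}.
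\]
Here the sum is over the colourings of the subtree at $v$ that give $v$ the type $t$, the product is over the vertices $u$ of that subtree, and $\beta(u)$ is $\beta$ continued by the types on the path from $v$ to $u$. By homogeneity, $Z_\beta$ does not depend on $v$. Summing over the assignments of types to the children of $v$ gives
\begin{equation}\label{eq recursion}
Z_\beta=w_\beta\prod_s\Big(d_s!\,[x^{d_s}]\prod_{t'\text{ of sort }s}f_{t(t')}(Z_{\beta t'}\,x)\Big),
\end{equation}
where $s$ ranges over the children of the sort of $t$, $f_j(y)=y^j/j!$ for $j<q$, and $f_q=e_q$.

Since $e_q(y)$ is $e^y$ minus a polynomial, the inner product is a sum of a fixed number of terms $cx^je^{yx}$. In each term, $c$ is a polynomial in the numbers $Z_{\beta t'}$ and $y\geq0$ is a sum of some of them. Now $d!\,[x^d]\,x^je^{yx}$ equals $(d)_j\,y^{d-j}$ if $d\geq j$ (with $0^0=1$) and $0$ otherwise. This is an exp-definable function of $(d,y)$. By induction from the leaves, every $Z_\beta$ is tame. Finally, $\PP_n(\psi)$ is the sum of $Z_t$ over the root types $t$ that imply $\psi$.
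\end{proof}

Rare evidence can change the frequencies of types completely. Nevertheless they are concentrated once the branch of the parent is known.

\begin{lem}\label{lem balance}
Suppose that each $d_s$ is eventually constant or satisfies $d_s/\ln|T_n|\to\infty$. Let $\psi$ be evidence and let $q$ be sufficiently large. There are constants $\alpha(\beta,t)$ such that, for every $\varepsilon>0$, the following holds with $\PP_n^\psi$-probability tending to $1$. For every vertex $v$, with branch $\beta$, and every type $t$ whose sort $s$ is a child of the sort of $v$, the number of children of $v$ of type $t$ is within $\varepsilon d_s$ of $\alpha(\beta,t)d_s$.
\end{lem}

\begin{proof}
Let $q$ exceed the constant branching numbers. For the corresponding sorts, $\beta$ determines the numbers exactly. If $Z_\beta$ is eventually 0, then the branch $\beta$ eventually occurs with probability 0. So assume that $Z_\beta$ is eventually positive and that $d_s\to\infty$.

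Let $I$ be the set of types of sort $s$ to which the last type of $\beta$ assigns $q$. Then $I\neq\emptyset$, and the tame sequences
\[
\pi_t=Z_{\beta t}\Big/\sum_{t'\in I}Z_{\beta t'}\qquad(t\in I)
\]
are eventually positive. Put $\alpha(\beta,t)=\lim\pi_t$ for $t\in I$. The other types of sort $s$ occur fewer than $q$ times, and for them we put $\alpha(\beta,t)=0$.

Fix $v$. Condition on the type of $v$ and on the colouring outside its subtree, and suppose that the resulting branch of $v$ is $\beta$. This fixes the truth value of $\psi$ and all factors outside the subtree. Condition also on the positions and types of the boundedly many children of sort $s$ whose types are not in $I$. The types of the other children of sort $s$ are now distributed as independent trials with law $\pi$, conditioned on the event $G$ that every $t\in I$ occurs at least $q$ times.

Put $\ell=q|I|$ and $\Pi=\prod_{t\in I}\pi_t^q$. By prescribing the first $\ell$ trials we see that $G$ has probability at least $\Pi$. Let $D$ be the event that the number of occurrences of some $t\in I$ differs from $\pi_td_s$ by more than $\varepsilon d_s$. If $G$ and $D$ both occur, then some $\ell$ trials witness $G$ and, for large $n$, one of the counts in the remaining trials differs from its mean by more than $\varepsilon d_s/2$. A union bound over the witnesses and Hoeffding's inequality show that $G\cap D$ has probability at most
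\[
d_s^{\,\ell}\cdot\Pi\cdot2|I|e^{-\varepsilon^2d_s/2}.
\]
The factor $\Pi$ cancels when we condition on $G$, and what remains is $o(1/|T_n|)$. A union bound over $v$ proves the statement with $2\varepsilon$ in place of $\varepsilon$.
\end{proof}

\begin{prop}\label{prop elim}
Under the assumptions of Lemma~\ref{lem balance}, every mean formula is asymptotically equivalent, given $\psi$, to a basic formula.
\end{prop}

\begin{proof}
We use induction on formulas. Connectives, maxima and minima of basic formulas are basic. All constructions preserve asymptotic equivalence, since they are uniformly continuous in the supremum norm. It remains to treat $\mathrm{am}(\varphi:\bar y:\chi)$ with $\varphi$ basic.

For large $n$, the truth value of $\chi(\bar a,\bar b)$ depends only on the shape of $\bar a\bar b$, and not on $n$. Given $\bar a$, the tuples $\bar b$ for which $\bar a\bar b$ has a prescribed shape are obtained by choosing the new vertices of $\cl(\bar a\bar b)$ one at a time, parents first. Each is chosen among the unused children of a prescribed sort $s$ of an earlier vertex. The number of choices is $d_s-j$, where $j$ is determined by the shape and the step. Thus the relative weights of the shapes in the average are tame, and they converge. So we may fix the shape, and generate a uniformly random $\bar b$ by uniform choices.

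Take a colouring that satisfies the conclusion of Lemma~\ref{lem balance}. If $d_s\to\infty$, then for large $n$ the next vertex has type $t$ with probability within $2\varepsilon$ of $\alpha(\beta,t)$, where $\beta$ is the branch of its parent. If $d_s$ is constant, this probability is determined by the types seen so far. The number of steps is bounded, and the types determine the value of $\varphi(\bar a,\bar b)$. Hence the average is within $O(\varepsilon)$ of a constant that depends only on the $q$-shape of $\bar a$. These constants define the required basic formula.
\end{proof}

\section{The limits on complete trees}\label{sec limits}

\emph{In this section $\cT_n$ is the complete $n$-ary tree of some fixed height $\Delta\geq1$, and networks are rational.}

\begin{defin}
Let $L$ be the least set of positive reals that contains 1 and is closed under addition, multiplication, division and the functions $e_q$, $q\geq0$. An expression built in this way is an \emph{$L$-term}. Put $\Lambda=\{a-b:a,b\in L\}$.
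\end{defin}

The set $\Lambda$ is a $\mathbb Q$-algebra that contains $L$, and $\exp(\Lambda)\subseteq L$. Let $\cF$ be the set of sequences that for large $n$ have the form
\[
f(n)=n^{P(n)}\,c_0\,c_1^{\,n}\cdots c_k^{\,n^k}\,u(n),
\]
where $P\in\mathbb Z[n]$, $c_i\in L$, and $u$ has an asymptotic expansion $1+a_1/n+a_2/n^2+\cdots$ with all $a_j\in\Lambda$. A \emph{description} of $f$ consists of $P$, $L$-terms for the $c_i$, and an algorithm that writes each $a_j$ as a difference of $L$-terms.

Call $f$ \emph{moderate} if $P$ is constant and $c_1=\cdots=c_k=1$. Call a sequence \emph{small} if it is $O(e^{-\delta n})$ for some $\delta>0$. If $f\in\cF$ is not moderate, then the leading term of $\ln f$ shows that $f$ or $1/f$ is small.

\begin{lem}\label{lem closure}
The set $\cF$ contains the positive rationals and the sequences $n-j$, $j\in\mathbb Z$. It is closed under products, quotients, sums and $f\mapsto f^n$.
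\end{lem}

\begin{proof}
Only the last two operations need an argument. We have $u^n=\exp(n\ln u)=e^{a_1}u'$, where $u'$ has an expansion with constant term 1 whose coefficients are rational polynomials in the $a_j$. Since $e^{a_1}\in L$, we get $f^n\in\cF$. For a sum $f+g$ we may assume that $g/f$ is bounded. Then $g/f$ is small, or moderate with $P\leq0$. In both cases $1+g/f\in\cF$.
\end{proof}

The recursion \eqref{eq recursion} also involves subtraction. The next lemma controls the cancellations.

\begin{lem}\label{lem occupancy}
Let $I$ be finite, let $\pi_t\in\cF$ for $t\in I$, and suppose that $\sum_t\pi_t=1$. Fix $q\geq1$ and $k\geq0$, and put $\nu=n-k$. The probability $\rho$ that every $t\in I$ occurs at least $q$ times in $\nu$ independent trials with law $\pi$ belongs to $\cF$.
\end{lem}

\begin{proof}
For $J\subseteq I$, let $\rho(\mu,J)$ be the probability that every $t\in J$ occurs at least $q$ times in $\mu$ trials. It equals $\mu!\,[x^\mu]\prod_{t\in J}e_q(\pi_tx)\prod_{t\notin J}e^{\pi_tx}$. Taylor's formula gives $e_q(\pi x)=x^q\int_0^\pi\frac{z^{q-1}}{(q-1)!}e^{(\pi-z)x}dz$. Hence, with $\ell=q|J|$,
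\begin{equation}\label{eq integral}
\rho(\mu,J)=(\mu)_\ell\int_{0\leq z_t\leq\pi_t}\Big(1-\sum_{t\in J}z_t\Big)^{\mu-\ell}\prod_{t\in J}\frac{z_t^{q-1}}{(q-1)!}\,dz_t.
\end{equation}

Now let $J$ be the set of $t$ with $\pi_t$ moderate. The other $\pi_t$ are small. Put $\ell_0=q|I\setminus J|$ and $\mu=\nu-\ell_0$. In the integral for $\rho=\rho(\nu,I)$, deleting the variables $z_t$, $t\notin J$, from the first factor changes that factor by at most $\nu\sum_{t\notin J}\pi_t$. Therefore
\[
\rho=(\nu)_{\ell_0}\prod_{t\notin J}\frac{\pi_t^q}{q!}\cdot\big(\rho(\mu,J)+\text{a small sequence}\big).
\]
It suffices to show that $\rho(\mu,J)$ is a moderate member of $\cF$.

We first find its leading term. Put $\lambda_t=\mu\pi_t$ and substitute $y_t=\mu z_t$ in \eqref{eq integral}. For $0\leq y\leq\mu$, the function $(1-y/\mu)^{\mu-\ell}e^y$ is at most $e^\ell$, and it tends to 1 uniformly on bounded sets. The probability measures with densities proportional to $y^{q-1}e^{-y}$ on $[0,\lambda]$, $\lambda>0$, form a tight family. It follows that
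\[
\rho(\mu,J)\sim\prod_{t\in J}\int_0^{\lambda_t}\frac{y^{q-1}e^{-y}}{(q-1)!}\,dy=\prod_{t\in J}e^{-\lambda_t}e_q(\lambda_t).
\]
Each $\lambda_t$ is asymptotic to $cn^j$ for some $c\in L$ and $j\in\mathbb Z$. The corresponding factor is asymptotic to $1$ if $j>0$, to $e^{-c}e_q(c)$ if $j=0$, and to $c^qn^{jq}/q!$ if $j<0$. So $\rho(\mu,J)$ is asymptotic to an element of $L$ times an integer power of $n$.

Next, inclusion--exclusion writes $\rho(\mu,J)$ as a signed sum of the probabilities
\[
(\mu)_j\Big(\sum_{t\in I\setminus U}\pi_t\Big)^{\mu-j}\prod_{t\in U}\frac{\pi_t^{j_t}}{j_t!},
\qquad U\subseteq J,\quad 0\leq j_t<q,\quad j=\sum_{t\in U}j_t.
\]
By Lemma~\ref{lem closure}, each is eventually 0 or is a bounded member of $\cF$, hence small or moderate. So $\rho(\mu,J)$ has an asymptotic expansion in powers of $1/n$ with coefficients in $\Lambda$. We have seen that its first nonzero coefficient exists and lies in $L$. Factoring out the leading term completes the proof.
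\end{proof}

\begin{prop}\label{prop expansion}
For every first-order sentence $\psi$, the sequence $\PP_n(\psi)$ is eventually $0$ or belongs to $\cF$. With an oracle for equality of $L$-terms, one can decide which case holds, and compute a description, from $\Delta$, the network and $\psi$.
\end{prop}

\begin{proof}
We prove the same for each $Z_\beta$, by induction from the leaves, where $Z_\beta=w_\beta$ is rational. Let $\beta$ end with a nonleaf type $t$. Put $I=\{t':t(t')=q\}$ and $k=\sum_{t'\notin I}t(t')$. Then $Z_\beta$ is eventually 0 unless $w_\beta>0$, $I\neq\emptyset$, and $Z_{\beta t'}\in\cF$ whenever $t(t')>0$. If these conditions hold, then
\[
Z_\beta=w_\beta\,(n)_k\prod_{0<t(t')<q}\frac{Z_{\beta t'}^{\,t(t')}}{t(t')!}\cdot F^{n-k}\rho,
\]
where $F=\sum_{t'\in I}Z_{\beta t'}$ and $\rho$ is as in Lemma~\ref{lem occupancy} with $\pi_{t'}=Z_{\beta t'}/F$. So $Z_\beta\in\cF$.

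The numbers $w_\beta$ and the root types that imply $\psi$ can be found by evaluating formulas in the finitely many trees in which no vertex has more than $q$ children of one type. The proofs of the two lemmas are effective, except that we must recognize whether a member of $\cF$ is moderate, is small, or has a small reciprocal. For this we compare the $c_i$ with 1. The oracle detects equality, and unequal values are ordered by numerical approximation.
\end{proof}

Call an eventually positive sequence $f$ a \emph{count of height $\Delta$} if, for some finite set of colours and some first-order sentence, $f(n)$ is the number of colourings of $\cT_n$ that satisfy the sentence. With $m$ colours, $f(n)$ is $2^{m|T_n|}$ times a probability under the uniform distribution. Hence counts belong to $\cF$.

\begin{lem}\label{lem counts}
Counts include $1$ and $n$, and they are effectively closed under sums, products and $f\mapsto f^n$. From an $L$-term with value $c$ one can compute counts $f$ and $g$ with $f/g\to c$.
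\end{lem}

\begin{proof}
The height of a count can be raised by requiring the new level to be uncoloured. We get $1$ by forbidding all colours, and $n$ by marking exactly one child of the root. For a product, take the conjunction of two sentences with disjoint sets of colours. For a sum, add a \emph{switch}: a colour, allowed only at the root, which decides which of the two sentences must hold. The colours of the other sentence must then be empty.

For $f^n$, add a level at the top, leave the root uncoloured, and impose the sentence for $f$ on the subtree at each child of the root. If instead we impose the sentence for $f+ng$, and require at least $q$ of the switches to select $f$, we obtain the count
\[
h=\sum_{j\geq q}\binom njf^j(ng)^{n-j}.
\]
If $f/g\to c$, then $h/(ng)^n\to e_q(c)$ by dominated convergence. The last claim follows by induction on the term.
\end{proof}

\section{Base sequences with grids}\label{sec grids}

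\emph{In this section $\bB$ is an arbitrary base sequence.}

\begin{defin}
Let $\gamma(x,y,z,\bar w)$ be a first-order $\tau$-formula. A \emph{$k$-grid} for $\gamma$ consists of a tuple $\bar e$ and elements $a_i,b_j,c_{ij}$, for $i,j<k$, such that $\gamma(a_i,b_j,c_{i'j'},\bar e)$ holds if and only if $(i,j)=(i',j')$. We say that $\bB$ \emph{has grids} if there is $\gamma$ such that, for every $k$, infinitely many $\cB_n$ contain a $k$-grid for $\gamma$.
\end{defin}

The arrays, vector spaces and Paley graphs of Example~\ref{ex regular} have grids. Evidence can describe a computation on a grid, but two obstacles remain. Small grids may be far more numerous than large ones, and the sequence of grid sizes need not be computable. We overcome the first with a colour of probability $1/|B_n|$, and the second by letting the query read the digits of a real parameter.

\begin{prop}\label{prop grids}
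Suppose that $\bB$ has grids. There are first-order sentences $\varphi,\psi$, using colours $C$, $Q$ and finitely many others, with the following property. Let all colours be independent, let $C$ have probability $p\in(0,1)$, let $Q$ have probability $1/|B_n|$, and let the others have probability $1/2$. Then $\psi$ is evidence, and for a comeagre set of $p$,
\[
\liminf_n\PP_n(\varphi\mid\psi)=0\qquad\text{and}\qquad\limsup_n\PP_n(\varphi\mid\psi)=1.
\]
\end{prop}

\begin{proof}
Let $\gamma$ witness that $\bB$ has grids, and put $l=|\bar w|$ and $N=|B_n|$. The other colours are $X,Y,V,U_1,\ldots,U_l,D_0,\ldots,D_3$. The sentence $\psi$ says the following.
\begin{enumerate}
\item Each $U_i$ is a singleton $\{e_i\}$. The restriction of $\gamma(x,y,z,\bar e)$ to $X\times Y\times V$ is the graph of a bijection $X\times Y\to V$.
\item All $D_i$ are subsets of $V$, and $D_0$, read as a subset of $X\times Y$, is a bijection $X\to Y$. Thus $D_1,D_2,D_3$ can be read as binary relations on $X$. The relation $D_1$ is a linear order, by which we identify $X$ with $\{0,\ldots,k-1\}$.
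\item $D_2(i,j)$ holds if and only if the binary digit of $i$ in position $j$ is 1.
\item $D_3(i,c)$ holds if and only if exactly $c$ elements $j<i$ of $X$ have colour $C$.
\item Every element outside $X$ has colour $Q$.
\end{enumerate}
Conditions (3) and (4) are first-order, since it suffices to describe row $0$ and the passage from row $i$ to row $i+1$. We allow $k=0$, so $\PP_n(\psi)>0$.

Call an interpretation of $X,Y,V,\bar U,D_0,D_1$ as in (1) and (2) a \emph{frame of order $k$}. A frame and an arbitrary interpretation of $C$ determine $D_2$ and $D_3$ uniquely. So the probability that $\psi$ holds with a given frame of order $k$ and a given $C$ is
\[
2^{-(l+7)N}\cdot N^{k-N}\cdot p^{|C|}(1-p)^{N-|C|}.
\]
Under $\PP_n^\psi$, therefore, $C$ keeps its distribution and is independent of the frame, and a frame of order $k$ has probability proportional to $N^k$. Let $K_n$ be the order of the random frame. Its law does not depend on $p$.

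There are at most $N^{l+2k+k^2}$ frames of order $k$, and a $k'$-grid yields a frame of order $k'$. So if $\cB_n$ contains a $k'$-grid with $k'>l+3k+k^2$, then $\PP_n^\psi(K_n\leq k)\leq(k+1)/N$. Hence $K_n\to\infty$ in probability along a subsequence.

Let $j\geq1$ be maximal with $2^{6j}<k$, and let $c$ be the number of elements with colour $C$ among the first $2^{6j}$ elements of $X$. Let $\varphi$ say that $j$ exists and that the digit of $c$ in position $4j-1$ is 1. This is first-order: addition on $X$ is definable from $D_1$ and $D_2$ by the carry rule, $2^{6j}$ is recognized by its digits, and $D_3$ gives $c$. The condition on $c$ means that the fractional part of $c/2^{4j}$ is at least $1/2$.

Given the frame, $c/2^{4j}$ has mean $4^jp$ and variance at most $4^{-j}$. If $p=(3a+2)/(3\cdot4^i)$ with $a,i\in\mathbb N$, then $4^jp$ has fractional part $2/3$ for all $j\geq i$. By Chebyshev's inequality, $h_n(p):=\PP_n(\varphi\mid\psi)$ tends to 1 along the subsequence. If $p=(3a+1)/(3\cdot4^i)$, it tends to 0 in the same way. Both kinds of $p$ are dense in $(0,1)$, and each $h_n$ is a polynomial. So for every $m$ the sets
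\[
\bigcup_{n\geq m}\{p:h_n(p)>1-1/m\}\qquad\text{and}\qquad\bigcup_{n\geq m}\{p:h_n(p)<1/m\}
\]
are open and dense. Their intersection over all $m$ is the required comeagre set.
\end{proof}

\section{Base sequences without grids}\label{sec nogrids}

\begin{lem}\label{lem stable}
If $\bB$ has an $\omega$-categorical limit theory $\Theta$ and has no grids, then $\Theta$ is monadically stable.
\end{lem}

\begin{proof}
Suppose that $\Theta$ has the strict order property. Then strict inclusion between the instances of some formula is a partial order on tuples with arbitrarily long chains. For each $j$ and all large $n$, the finite structure $\cB_n$ has a tuple of height exactly $j$ in this order. The formulas ``the height is $j$'' are thus consistent with $\Theta$ and pairwise contradictory. This is impossible by the Ryll-Nardzewski theorem.

The existence of a $k$-grid is first-order, so no model of $\Theta$ has arbitrarily large grids for one formula. Suppose that $\Theta$ has the independence property, and take $\theta$ as in Fact~\ref{fact stability}(2). For every $k$ there are $2k$ elements $a_i,b_j$, and elements $c_{ij}$, such that among these $2k$ elements exactly $a_i$ and $b_j$ satisfy $\theta(x,c_{ij})$. This is a $k$-grid for $\theta(x,z)\wedge\theta(y,z)$, a contradiction. By Fact~\ref{fact stability}(1), $\Theta$ is stable. The configuration in Fact~\ref{fact stability}(3) would also give arbitrarily large grids, so $\Theta$ is monadically stable.
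\end{proof}

To pass from the limit to the finite structures we need a tree that is definable in the limit. The following is a form of Lachlan's decomposition \cite{Lac}, which we derive from Fact~\ref{fact bodor}. For leaves $x$ and $y$, write $x\approx_iy$ if $\cl(x)$ and $\cl(y)$ share a vertex on level $i$.

\begin{lem}\label{lem canonical}
Let $\cM$ be countable, $\omega$-categorical and monadically stable. Its domain can be identified with the leaves of some $\cT(d)$, with all $d_s\in\{1,\omega\}$, so that:
\begin{enumerate}
\item every automorphism of $\cT(d)$ induces an automorphism of $\cM$,
\item a sort $s$ with $d_s=\omega$ has no sibling in the template, and
\item every relation $\approx_i$ is definable in $\cM$ without parameters.
\end{enumerate}
In particular, $\cM$ is the leaf structure of $\cT(d)$ for some scheme.
\end{lem}

\begin{proof}
We build a tree for every group $G$ in the class of Fact~\ref{fact bodor}(1), by induction on the least number of nested wreath products needed to construct $G$. By following such a construction, we see that $G$ has a subgroup of finite index
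\[
G^\circ=1_K\times\prod_{i=1}^m\big(H_i\wr\Sym(\omega)\big).
\]
Here $1_K$ is the trivial group on a finite set $K$, $m\geq0$, and each $H_i$ is in the class and needs fewer nested wreath products. Call the domain of the $i$th wreath product a \emph{cluster}, and the copies of the domain of $H_i$ in it \emph{blocks}.

We claim that $G$ determines these data. A normal subgroup of finite index in $G^\circ$ contains each factor $\Sym(\omega)$, since that group has no proper subgroup of finite index. If the blocks of a cluster are indexed by $\mathbb Z$, then every element of $H_i^{\mathbb Z}$ is a commutator of the shift with an element of $H_i^{\mathbb Z}$. So the normal subgroup is all of $G^\circ$. Thus $G^\circ$ is the least subgroup of finite index in $G$, and $K$ is its set of fixed points.

Suppose that a $G^\circ$-invariant equivalence relation outside $K$ relates points $x$ and $y$ of different blocks. Then the class of $x$ contains all of the orbit $G^\circ y$ outside the block of $x$. This class meets all its translates and is therefore invariant. So the blocks form the coarsest invariant partition outside $K$ that has no invariant class. The clusters correspond to the orbits of $G^\circ$ on blocks, and $H_i$ is the group induced on a block by its stabilizer in $G^\circ$. This proves the claim.

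Give the root one leaf child for each point of $K$ and one child for each cluster. To the vertex of a cluster attach, as children, the roots of the trees of the groups induced on its blocks. By the claim and induction, this unsorted tree is determined by the permutation group $G$. Hence $G$ preserves every $\approx_i$. For $G=\mathrm{Aut}(\cM)$ this gives (3), by $\omega$-categoricity.

Give the children of the root distinct sorts. In each cluster, sort the tree of one block by induction, and copy the sorts to the other blocks along the identifications in the wreath product. Then (2) holds, and by induction the automorphisms of the sorted tree belong to $G^\circ$, which gives (1). By (1), each relation of $\cM$ is a union of shapes.
\end{proof}

\begin{prop}\label{prop finite trees}
Suppose that $\bB$ has an $\omega$-categorical and monadically stable limit theory. Then there are a template $S$ and a scheme such that, for all large $n$, $\cB_n$ is isomorphic to the leaf structure of a finite $S$-tree. If $\bB$ is regular, these trees can be taken homogeneous with tame branching numbers.
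\end{prop}

\begin{proof}
In the regular case, first replace $\cB_n$ by $\cB_n^+$. The limit theory remains $\omega$-categorical and monadically stable, and the added relations can be dropped from the scheme at the end.

Let $\cM$ be the countable model of the limit theory, with the tree $\cT(d)$ and the scheme of Lemma~\ref{lem canonical}. Let the finite set $\Phi$ consist of an atomic formula $R(\bar x)$ for each relation symbol, definitions of the relations $\approx_i$, and an isolating formula for each 1-type.

Let $\cM'$ be the homogeneous structure of Fact~\ref{fact bodor}(2). It has quantifier elimination. Define a structure on $B_n$ by the formulas that define $\cM'$ in $\cM$. For large $n$, this structure omits the finitely many forbidden substructures, and each formula of $\Phi$ is equivalent in it to the same quantifier-free formula as in $\cM'$. So it embeds in $\cM'$, and the embedding preserves the formulas of $\Phi$ and their negations. Identify $B_n$ with its image, and let $\cU_n$ be its closure in $\cT(d)$.

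Let $v\in\cU_n$ be a nonleaf on level $i$, and let $a\in B_n$ be a descendant of $v$. The children of $v$ in $\cU_n$ correspond to the $\approx_{i+1}$-classes inside the $\approx_i$-class of $a$ in $\cB_n$. If $v$ has finitely many children in $\cT(d)$, then the limit theory prescribes this number of classes for all elements with the 1-type of $a$. So for large $n$ all these children belong to $\cU_n$. Otherwise all children of $v$ have the same sort, and at least one belongs to $\cU_n$. Hence $\cU_n$ is an $S$-tree. Shapes are the same in $\cU_n$ as in $\cT(d)$, so its leaf structure is $\cB_n$.

Now assume regularity, and let $v$ have infinitely many children in $\cT(d)$. Since $\cU_n$ is an $S$-tree, we can choose $a$ with a sort that depends only on the sort of $v$. By Lemma~\ref{lem canonical}(1), this fixes the 1-type of $a$. The number of children of $v$ in $\cU_n$ is
\[
\sum_\xi\frac{|\{b\in B_n:\xi(b)\wedge a\approx_ib\}|}{r_\xi(n)}.
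\]
Here $\xi$ ranges over the isolating formulas that give a nonzero numerator, and $r_\xi(n)$ is the size of the $\approx_{i+1}$-class of an element satisfying $\xi$. By Definition~\ref{def regular}, this number is tame and is the same for all $v$ of the given sort.
\end{proof}

\section{The main results}\label{sec main}

\begin{theor}\label{thm trees}
Let $\cT_n=\cT(d(n))$ be a base sequence of homogeneous trees with a fixed template and tame branching numbers.
\begin{enumerate}
\item The sequence obeys the conditional convergence law.
\item Suppose also that each $d_s(n)$ is eventually constant or satisfies $d_s(n)/\ln|T_n|\to\infty$. Fix a unary network and evidence $\psi$. Then every mean formula is asymptotically equivalent, given $\psi$, to a basic formula. Under $\PP_n^\psi$, the value of every mean formula without free variables converges in distribution, and the limit has finite support.
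\end{enumerate}
\end{theor}

\begin{proof}
By Proposition~\ref{prop tame}, the bounded sequence $\PP_n(\varphi\wedge\psi)/\PP_n(\psi)$ is tame, so it converges. The first claim of (2) is Proposition~\ref{prop elim}. The second follows by applying (1) to the sentences that define the values of the basic formula.
\end{proof}

\begin{theor}\label{thm main}
For a regular base sequence $\bB$ the following are equivalent.
\begin{enumerate}
\item $\bB$ obeys the conditional convergence law.
\item $\bB$ has no grids.
\item The limit theory of $\bB$ is monadically stable.
\item There are a template, a scheme and tame branching numbers $d_s(n)$ such that, for all large $n$, $\cB_n$ is isomorphic to the leaf structure of $\cT(d(n))$.
\end{enumerate}
If these conditions fail, then for some network with independent colours some conditional probability has lower limit $0$ and upper limit $1$. The implications $(4)\Rightarrow(1)\Rightarrow(2)$ hold for every base sequence.
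\end{theor}

\begin{proof}
Proposition~\ref{prop grids} gives $(1)\Rightarrow(2)$ and the claim about lower and upper limits. The limit theory of a regular sequence is a reduct of an $\omega$-categorical theory, and hence is $\omega$-categorical. So Lemma~\ref{lem stable} gives $(2)\Rightarrow(3)$, and Proposition~\ref{prop finite trees} gives $(3)\Rightarrow(4)$.

Assume (4). The number of vertices of $\cT(d(n))$ is tame and tends to infinity, so $\bB$ and the trees have the same tame sequences. Shapes are first-order definable. Hence a network, a query and evidence over $\cB_n$ can be translated to the tree, by restricting quantifiers to leaves and giving all colours probability 0 at other vertices. Now Theorem~\ref{thm trees} gives (1).
\end{proof}

Without regularity, an $\omega$-categorical limit still forces trees of bounded height.

\begin{cor}\label{cor theories}
Let $\Theta$ be a complete $\omega$-categorical theory with infinite models in a finite relational signature. Some base sequence with limit theory $\Theta$ obeys the conditional convergence law if and only if $\Theta$ is monadically stable. Every such sequence consists, from some point on, of leaf structures of $S$-trees, for one template $S$ and one scheme.
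\end{cor}

\begin{proof}
If a sequence with limit theory $\Theta$ obeys the law, apply Proposition~\ref{prop grids}, Lemma~\ref{lem stable} and Proposition~\ref{prop finite trees}. Conversely, let $\Theta$ be monadically stable. By Lemma~\ref{lem canonical}, its countable model is the leaf structure of some $\cT(d)$. Replace each $d_s=\omega$ by $n$. The resulting leaf structures have limit theory $\Theta$ by Lemma~\ref{lem EF}, and they obey the law by Theorem~\ref{thm main}.
\end{proof}

\begin{theor}\label{thm limits}
Consider complete $n$-ary trees of height $\Delta$, rational unary networks, first-order sentences $\varphi$ and evidence $\psi$.
\begin{enumerate}
\item As all these data vary, including $\Delta$, the set of values of $\lim_n\PP_n(\varphi\mid\psi)$ is
\[
\{0,1\}\cup\{c/(1+c):c\in L\}.
\]
\item The problem of approximating the limit, from these data and a rational error bound, is Turing equivalent to the problem of deciding whether two $L$-terms have the same value. If Schanuel's conjecture holds, both problems are solvable by algorithms.
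\end{enumerate}
Both statements remain true if only the uniform distribution is allowed.
\end{theor}

\begin{proof}
By Proposition~\ref{prop expansion}, either one of $\PP_n(\varphi\wedge\psi)$ and $\PP_n(\neg\varphi\wedge\psi)$ is eventually 0, or their quotient belongs to $\cF$. A member of $\cF$ tends to $0$, to $\infty$ or to its constant $c_0\in L$. This gives one inclusion in (1). It also shows that the limit can be computed exactly with an oracle for equality of $L$-terms.

Let $f$ and $g$ be counts. Let $\psi$ be the sentence for $f+g$ from Lemma~\ref{lem counts}, and let $\varphi$ say that the switch selects $f$. Under the uniform distribution, $\PP_n(\varphi\mid\psi)=f/(f+g)$. So that lemma gives the other inclusion.

Given $L$-terms with values $a$ and $b$, compute counts with $f/g\to a/b$, and apply the same construction to $f^n$ and $ng^n$. If $a>b$, then $f^n/(ng^n)\to\infty$. If $a<b$, this quotient tends to 0. If $a=b$, then $f/g=1+O(1/n)$ because $f/g\in\cF$, and again the quotient tends to 0. So the limiting probability is 1 if $a>b$ and 0 otherwise. An approximation within $1/3$ decides whether $a>b$, and two such approximations decide equality.

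Finally, Schanuel's conjecture implies that the theory of the real exponential field is decidable \cite{MW}, and with it equality of $L$-terms.
\end{proof}

Every closed term built from $1,+,-,\cdot$ and $\exp$ can effectively be written as a difference of $L$-terms. So an algorithm for the limits would decide whether such a term is zero. We know of no algorithm that does this without an unproved hypothesis.

\begin{exam}\label{ex sharp}
Theorem~\ref{thm trees}(1) fails for each of the following features allowed in \cite{KT}.

(i) \emph{A binary random relation.} This case is classical \cite{Lio,GHK2}. On a star with $n$ leaves, let $R$ be a uniformly random binary relation. Let $\psi$ say that $R$ is a matching of the leaves that misses at most one of them, and let $\varphi$ say that it misses none. Then $\PP_n(\varphi\mid\psi)$ is 1 for even $n$ and 0 for odd $n$.

(ii) \emph{An average in the network.} On the same star, let $P$ have probability $1/2$, and let $\mu$ be the proportion of leaves with colour $P$. Let $Q$ have probability $1-|\mu-1/2|^{1/2}$, and let $R$ have probability $1/n$. Let $\varphi$ say that all leaves have colour $Q$, and let $\psi$ say that $\varphi$ holds or the root has colour $R$. For even $n$ we have $\PP_n(\varphi)\geq\binom n{n/2}2^{-n}$, which has order $n^{-1/2}$. For odd $n$ we have $|\mu-1/2|\geq1/(2n)$, and so $\PP_n(\varphi)\leq e^{-\sqrt{n/2}}$. Thus $\PP_n(\varphi\mid\psi)$ tends to 1 along the even numbers and to 0 along the odd numbers.

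(iii) \emph{Branching numbers that are not tame.} Let the root have $n$ children, each with $d=n+(n\bmod2)$ children, and let two colours $C$ and $R$ be uniform. Let $\psi$ say that $C$ consists of one child $c$ of the root, and that $R$ is contained in the set of children of the root or in the set of children of $c$. Let $\varphi$ be the first alternative. Then $\PP_n(\varphi\mid\psi)=2^n/(2^n+2^d-1)$, which has the limit points $1/2$ and $1/3$.
\end{exam}

\end{document}
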